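\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\tp}{\mathsf{T}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Rate}{\mathsf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\title{How Many Bits Must an Edge Carry?\\ Near-Optimal LQG Control on Multitrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized output-feedback LQG control on a multitree, each controller is assumed to know the measurements of all its ancestors. We ask what is needed when the edges are one-way digital links, with relaying allowed within a time step. We treat finite-horizon problems with positive definite noise and cost matrices, in which correlated noise requires a common ancestor and coupled cost requires a common descendant. Let $r_e$ be the rank of the coupling across edge $e$, let $r=\max_e r_e$, and let $h$ be the depth. Let $\kappa$ bound the conditioning of the data, the optimal cost per step, $r$, and the number of nodes $n$. A cost within a factor $1+\varepsilon$ of optimal is achievable with an average of $O(h\,r_e\,\varepsilon^{-1}\log(\kappa/\varepsilon))$ bits per step on each edge, and also with $O((\log n)^2\,r\,\varepsilon^{-1}\log(\kappa/\varepsilon))$. For small $\varepsilon$ and large $\kappa$, some chains require $\Omega(\log(h+1)\,r\,\varepsilon^{-1}\log\kappa)$ bits under any coding scheme. In this range, the first bound is therefore tight at bounded depth and the second is tight up to a factor $\log n$. Finally, every acyclic graph that is not a multitree admits problems in which an edge with $r_e=0$ needs a rate proportional to $\kappa$.
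\end{abstract}

\section{Introduction}

Many decentralized control problems become tractable when information follows the physical coupling: if one subsystem affects another, then its controller passes on everything it knows. Nayyar and Lessard \cite{NL} studied output-feedback LQG problems of this kind on \emph{multitrees}, the acyclic graphs with at most one directed path between any two nodes. They showed that a controller's growing history can be replaced by estimates of the states of its ancestors and descendants.

This compresses the data over time, but it does not reduce the traffic. The estimator at each node is driven by the measurements of all its ancestors. In a chain of $n$ subsystems, the middle edge relays on the order of $n$ real numbers per step, even if the two halves interact through a single scalar. This raises two questions.
\begin{enumerate}
\item[Q1] How many bits per step must an edge carry if the cost is to stay within a factor $1+\varepsilon$ of the optimum with unlimited sharing?
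\item[Q2] On which graphs is this number governed by the physical coupling across the edge, rather than by the amount of data upstream of it?
\end{enumerate}
We measure the coupling across an edge by a rank, as illustrated in Figure~\ref{fig:intro}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,>=latex,v/.style={circle,draw,fill=black!6}]
\node[v](1) at (0,1.2){1}; \node[v](2) at (0,0){2};
\node[v](3) at (1.8,0.6){3}; \node[v](4) at (1.8,-0.6){4};
\node[v](5) at (3.8,0.6){5};
\node[v](6) at (5.6,1.2){6}; \node[v](7) at (5.6,0){7};
\draw[->](1)--(3); \draw[->](2)--(3); \draw[->](3)--node[above]{$e$}(5);
\draw[->](4)--(5); \draw[->](5)--(6); \draw[->](5)--(7);
\draw[->,dashed](2)--(4);
\end{tikzpicture}
\caption{The solid edges form a multitree. The rank $r_e$ measures the coupling between $\{1,2,3\}$ and $\{5,6,7\}$. The dashed edge would create a diamond.}
\label{fig:intro}
\end{figure}

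A small rank does not immediately give short messages. Suppose the coupling is a scalar signal. The downstream controllers may need estimates of its entire past and future, and each new upstream measurement revises all of these estimates. Moreover, a node that compresses what it receives adds a loss to those already incurred, and one-way links offer no means of recovering what was dropped.

We show that on a multitree, under the assumptions of Section~\ref{sec:assumptions}, about $r/\varepsilon$ bits per step are enough, up to logarithmic factors. We also give a lower bound that holds for arbitrary nonlinear codes. For small $\varepsilon$ and large $\kappa$, it matches the upper bound at bounded depth and shows that some growth with depth cannot be avoided. The answer to Q2 is that the graphs in question are exactly the multitrees (Corollary~\ref{cor:iff}).

\subsection{Prior work}

The related literature falls into four groups.
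\begin{enumerate}
\item \emph{Unlimited sharing.} Linear strategies are optimal for partially nested LQG problems \cite{HC}. Explicit output-feedback solutions are known for two players \cite{LL}, for chains \cite{TP}, and for dynamically decoupled agents \cite{KL}. Like \cite{NL}, these works place no limit on the size of messages. The recent paper \cite{YZ} jointly optimizes information sharing and control in partially nested problems.

\item \emph{Rate--cost tradeoffs.} For one encoder and one controller, the tradeoff has been studied through directed information \cite{TSM,TEM,KH}, also when the controller has its own sensor \cite{STKH}. Lower bounds for several sensors appear in \cite{LTK}. In our setting every node senses, acts and relays, and the benchmark is itself a decentralized controller.

\item \emph{Counting real-valued messages.} Speyer \cite{Sp} implements the centralized LQG law by exchanging vectors of the dimension of the controls. The controllers of \cite{LCD} have interconnection dimensions bounded in terms of those of the plant, but rest on sufficient conditions for performance. Aspeel et al.\ \cite{ANLO,ABO} identify the number of sensor-to-actuator messages with the rank of a causal matrix and reduce this rank numerically. They do not bound it in advance in terms of the coupling.

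\item \emph{Spatial truncation.} Under growth conditions on the graph, the optimal state-feedback controller is well approximated by one that uses only nearby data \cite{SLQWA,ZM}. Our result requires no spatial decay and allows arbitrary degrees.
\end{enumerate}
We know of no earlier bound on the bit rates needed for near-optimal control of the systems in \cite{NL}.

Our proofs use several known ideas. We optimize the common part of the descendants' controls while fixing the rest, as the coordinators of \cite{NL,MN} do. Transmissions are triggered by a variance test, as in \cite{TD}, and counted with a log-determinant potential, as in \cite{APS}. Summaries are combined by the merge-and-reduce method \cite{BS} along heavy paths \cite{ST}. Our lower bound for sums is a Gaussian version of the coin-problem argument of \cite{BGW}, and uses the accumulation of distortion identified in \cite{YGK}. The main new step is Lemma~\ref{lem:step}, which compresses the data of one part of the network while nearly preserving the closed-loop response to everything upstream of that part.

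\subsection{Organization}

Section~\ref{sec:prelim} describes the model, and Section~\ref{sec:main} states the results. Sections~\ref{sec:pp} and~\ref{sec:proof} prove the upper bounds, and Section~\ref{sec:converse} proves the lower bounds. Section~\ref{sec:conc} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

Subscripts on signals denote time, and superscripts denote nodes or sets of nodes. A signal with no time index is stacked over the horizon. We write $X_{\cD\cA}$ for the submatrix with block rows in $\cD$ and block columns in $\cA$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|$. Logarithms are in base two, and all constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Entropy and mutual information are denoted by $\Ent$ and $\MI$. We use two standard inequalities \cite{CT}. Suppose $\xi$ takes values in a subspace of dimension at most $k$, and $\nu$ is independent white Gaussian noise of variance $\alpha$ on that subspace. Then
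\begin{equation}\label{eq:cap}
\MI(\xi;\xi+\nu)\le \tfrac k2\log\bigl(1+\ee|\xi|^2/(k\alpha)\bigr).
\end{equation}
If $\xi\sim\mathcal N(0,\sigma^2I_k)$ and $\ee|\xi-\hat\xi|^2\le k\Delta$, then
\begin{equation}\label{eq:rd}
\MI(\xi;\hat\xi)\ge\tfrac k2\log(\sigma^2/\Delta).
\end{equation}

\subsection{Graphs}

Let $G(\mathcal V,\cE)$ be a directed acyclic graph with $n\ge2$ nodes. We always take $G$ to be transitively reduced, so each edge is the only path between its endpoints. The \emph{depth} $h$ is the largest number of edges on a directed path. We write $j\to i$ if there is a directed path from $j$ to $i$, possibly of length zero. Then $j$ is an \emph{ancestor} of $i$ and $i$ is a \emph{descendant} of $j$. The sets of ancestors and descendants of $i$ are $i^\uparrow$ and $i^\downarrow$. A block matrix \emph{conforms} to $G$ if its $(i,j)$ block is zero unless $j\to i$.

For an edge $e=(a,b)$ with tail $a$ and head $b$, put
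\[
\cA_e=a^\uparrow,\qquad \cD_e=b^\downarrow .
\]
An edge $f$ is \emph{upstream} of $e$, written $f\prec e$, if its head lies in $\cA_e$.

In a multitree, the only path from $j\in\cA_e$ to $i\in\cD_e$ passes through $e$. This gives the following property.
\begin{itemize}
\item[\textbf{(P)}] A node with an ancestor in $\cA_e$ and a descendant in $\cD_e$ belongs to $\cA_e\cup\cD_e$. Moreover, $e$ is the only edge from $\cA_e$ to $\cD_e$.
\end{itemize}
Also, two nodes of a multitree with both a common ancestor and a common descendant are joined by a directed path.

\subsection{System model}

The plant is that of \cite{NL}. Node $i$ has state $x^i$, control $u^i$ and measurement $y^i$, all of positive dimension. For $0\le t<T$,
\begin{equation}\label{eq:plant}
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,
\end{equation}
where $A_t,B_t,C_t$ conform to $G$. The vectors $x_0,(w_0,v_0),\dots,(w_{T-1},v_{T-1})$ are independent, Gaussian and of zero mean. The cost is
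\[
J=\ee\left(\sum_{t=0}^{T-1}
\begin{bmatrix}x_t\\u_t\end{bmatrix}^\tp
\begin{bmatrix}Q_t&S_t\\S_t^\tp&R_t\end{bmatrix}
\begin{bmatrix}x_t\\u_t\end{bmatrix}
+x_T^\tp P_{\rm final}\,x_T\right).
\]
We call $\left[\begin{smallmatrix}A_t&B_t\\C_t&0\end{smallmatrix}\right]$ the \emph{dynamics matrices}. The \emph{noise matrices} are the covariances of $x_0$ and of $(w_t,v_t)$. The \emph{cost matrices} are the weights appearing in $J$. Each of these is partitioned into blocks by node.

Let $J^\star$ be the optimal cost when $u^i_t$ may depend on all measurements and actions of $i^\uparrow$ before time $t$. This problem is partially nested. For positive definite cost matrices, $J^\star$ is therefore attained by a linear strategy \cite{HC}. After substituting for past actions, $u_t^i$ is linear in $y^{i^\uparrow}_{0:t-1}$.

\begin{defn}[coupling rank]
The coupling rank $r_e$ is the largest rank of $X_{\cD_e\cA_e}$, as $X$ ranges over the dynamics, noise and cost matrices. We write $r=\max_e r_e$.
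\end{defn}

\begin{defn}[digital protocol]
At each time $t$ the nodes take turns in topological order. Node $i$ knows $y^i_{0:t-1}$, the words it has received up to and including time $t$, and its own private random coins. From these it chooses $u^i_t$ and one binary word for each outgoing edge. Each word belongs to a prefix-free code, which may depend on the edge, the time, and the earlier words on that edge. The rate $\Rate_e$ is the expected total number of bits sent on $e$, divided by $T$.
\end{defn}

The \emph{transcript} of $e$ is the sequence of all words sent on it. By Kraft's inequality, its entropy is at most $T\Rate_e$.

\subsection{Assumptions}\label{sec:assumptions}

\begin{itemize}
\item[\textbf{(A1)}] $G$ is a multitree.
\item[\textbf{(A2)}] The $(i,j)$ block of every noise matrix is zero unless $i$ and $j$ have a common ancestor. The $(i,j)$ block of every cost matrix is zero unless they have a common descendant.
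\item[\textbf{(A3)}] For some $\kappa\ge\max(n,r)$, the dynamics matrices have spectral norm at most $\kappa$, the eigenvalues of the noise and cost matrices lie in $[1/\kappa,\kappa]$, and $J^\star\le\kappa T$.
\end{itemize}
A1 and A2 are the assumptions of the same names in \cite{NL}. Every problem with positive definite noise and cost matrices satisfies A3 for some $\kappa$. The plant need not be stable.

\section{Main results and examples}\label{sec:main}

\noindent\fbox{\begin{minipage}{0.97\linewidth}
\begin{problem}[LQG over digital edges]
Given $0<\varepsilon\le1$, find a digital protocol with $J\le(1+\varepsilon)J^\star$ and small rates on all edges.
\end{problem}
\end{minipage}}
\medskip

\begin{thm}[Achievability]\label{thm:upper}
Assume A1--A3, and let $0<\varepsilon\le1$. For each of the following two bounds, there is a digital protocol with $J\le(1+\varepsilon)J^\star$ that meets the bound on every edge $e$:
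\[
\textup{(a)}\quad \Rate_e=O\Bigl(h\,\frac{r_e}{\varepsilon}\log\frac\kappa\varepsilon\Bigr),
\qquad\qquad
\textup{(b)}\quad \Rate_e=O\Bigl((\log n)^2\,\frac{r}{\varepsilon}\log\frac\kappa\varepsilon\Bigr).
\]
\end{thm}

The horizon and the dimensions of the subsystems enter only through $\log\kappa$. Apart from rounding numbers to integers, every operation in these protocols is linear. The next result places no such restriction on the protocol.

\begin{thm}[Converse for chains]\label{thm:lower}
There are absolute constants $\varepsilon_0,c_0>0$ with the following property. Let $h,r\ge1$ be integers, let $0<\varepsilon\le\varepsilon_0$, and let $\kappa\ge c_0(hr/\varepsilon)^6$. Then there is a time-invariant problem on the chain with $h$ edges, with all coupling ranks equal to $r$, such that for every sufficiently large $T$, A1--A3 hold and every digital protocol with $J\le(1+\varepsilon)J^\star$ has
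\[
\max_e \Rate_e=\Omega\Bigl(\log(h+1)\,\frac r\varepsilon\log\kappa\Bigr).
\]
\end{thm}

Without A1, the logarithmic dependence on $\kappa$ is lost.

\begin{thm}[Converse for diamonds]\label{thm:diamond}
Let $T\ge6$.
\begin{enumerate}
\item[(a)] If $G$ is not a multitree, then it has an edge $e$ with the following property. For every integer $m\ge n$, there is a time-invariant problem on $G$ satisfying A2 and A3 with $\kappa=O(m)$ and $r_e=0$, in which every digital protocol with $J\le mJ^\star$ has $\Rate_e\ge m/2$.
\item[(b)] For every $m\ge1$, there are such an edge and such a problem on a graph of depth four with $4m+2$ scalar subsystems and $r=1$.
\end{enumerate}
\end{thm}

Theorems~\ref{thm:upper}(a) and~\ref{thm:diamond}(a) together answer Q2.

\begin{cor}\label{cor:iff}
$G$ is a multitree if and only if there is a constant $c_G$ such that every problem on $G$ satisfying A2 and A3 has a digital protocol with $J\le2J^\star$ and $\Rate_e\le c_G(1+r_e)\log\kappa$ for all $e$.
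\end{cor}

\medskip\noindent\textbf{Example 1.} (Two players) Let one large subsystem drive another through a scalar signal, with independent noises and separate costs. For small $\varepsilon$ and $\kappa\ge c_0\varepsilon^{-6}$, the worst-case rate has exact order $\varepsilon^{-1}\log\kappa$.

\medskip\noindent\textbf{Example 2.} (Chain) Take $n$ subsystems of bounded dimension with nearest-neighbor coupling. Suppose A3 holds with $\kappa$ polynomial in $n$. For fixed $\varepsilon$, Theorem~\ref{thm:upper}(b) replaces the order $n$ real numbers on the middle edge by order $(\log n)^3$ bits.

\medskip\noindent\textbf{Example 3.} (Butterfly) The directed butterfly network is a multitree of depth $O(\log n)$, in which each output has order $n/\log n$ ancestors. Under the conditions of Example~2, Theorem~\ref{thm:upper}(a) gives order $(\log n)^2$ bits per edge.

\section{Proof preliminaries}\label{sec:pp}

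A1--A3 are in force throughout this section and the next.

\subsection{Proof outline}

We start from the optimal linear strategy and replace its unlimited links one at a time, from the roots toward the leaves.

\paragraph{Step 1: one link.} The nodes in $\cA_e$ affect those in $\cD_e$ through a signal of total dimension $O(r_eT)$. The tail of $e$ sends a number whenever the receiver's error variance for some linear function of this signal exceeds its own by a factor $1+\eta$. Each such number carries order $\eta$ bits of information about the signal, which limits how many can be sent.

\paragraph{Step 2: few compressions on each path.} Compressing everything at every edge loses a factor $(1+\eta)^h$ and gives bound (a). For bound (b), an edge compresses only a nearby block of its ancestors. It forwards $O(\log n)$ older summaries unchanged. The data of any node are then compressed only $O(\log n)$ times along any path.

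\paragraph{Step 3: separating the losses.} The sensors in a block also see disturbances that originate further upstream. We design the block's summary as if those disturbances were much larger than they are. This forces the response to them to be nearly preserved, and costs only a logarithm in the rate. The loss can then be charged to the block's own noise.

\subsection{Schedules on multitrees}

\begin{defn}[schedule]
A schedule with $\bar\lambda$ levels is a labeling $\lambda:\cE\to\{1,\dots,\bar\lambda\}$ together with a partially defined pointer $e\mapsto e^*$ such that:
\begin{enumerate}
\item[(i)] if $e^*$ is defined, then $e^*\prec e$ and $\lambda(e^*)>\lambda(e)$;
\item[(ii)] if $f\prec e$ and $\lambda(f)\ge\lambda(e)$, then $e^*$ is defined and $f\preceq e^*$.
\end{enumerate}
Put $\cO_e=\cA_{e^*}$, or $\cO_e=\emptyset$ if $e^*$ is undefined. The block of $e$ is $\cU_e=\cA_e\setminus\cO_e$. We write $\cS(e)=\{e,e^*,e^{**},\dots\}$.
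\end{defn}

\begin{lem}\label{lem:schedule}
Every multitree has a schedule with $\bar\lambda\le h$ and no pointers, and a schedule with $\bar\lambda\le4\log n+2$. In any schedule, $|\cS(e)|\le\bar\lambda$. If $e^*$ is defined, then $e^*\in\cS(c)$ for some edge $c$ entering the tail of $e$.
\end{lem}
\begin{proof} See Appendix~\ref{app:schedule}. \end{proof}

\subsection{Linear protocols}

We first model rounding errors as Gaussian noise. The \emph{data} $d^a_t$ of node $a$ at time $t$ consist of $y^a_{t-1}$ (absent for $t=0$) and everything that arrives at $a$ at time $t$. A \emph{stream} generated at $a$ is a finite sequence of real messages, sent at predetermined times. Each message has the form $\mu+\omega$. Here $\mu$ is linear in the data of $a$ so far and in the earlier messages of the stream, and $\omega$ is a fresh standard normal variable.

A stream has \emph{load} at most $\mathsf B$ if the variances of its terms $\mu$ are bounded by numbers $\rho_1,\rho_2,\ldots\ge2$ with $\sum_l\log(1+\rho_l)\le\mathsf B$.

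\begin{defn}[linear protocol]
Fix a schedule, and let $\cF\subseteq\cE$ contain all edges upstream of each of its members. In an $\cF$-protocol, each $e\in\cF$ has its own stream, generated at its tail, and $e$ carries the streams of all edges in $\cS(e)$. Each edge outside $\cF$ carries all the data of its tail. Each control $u^i_t$ is linear in $d^i_{0:t}$.
\end{defn}

By Lemma~\ref{lem:schedule}, every node receives the streams that it must forward. The optimal strategy is an $\emptyset$-protocol. Our aim is an $\cE$-protocol with small loads.

\begin{lem}[rounding]\label{lem:round}
An $\cE$-protocol whose streams have loads at most $\mathsf B_f$ yields a digital protocol of no greater cost, with $T\Rate_e\le4\sum_{f\in\cS(e)}\mathsf B_f$.
\end{lem}
\begin{proof}
Instead of adding $\omega$, round $\mu$ at random to one of the two adjacent integers, without bias. Given the plant noises and all earlier rounding errors, the new error has mean zero and variance at most one. The errors are therefore uncorrelated with each other and with the plant noises. Every signal is the same linear function of noises and errors as before, so no second-moment matrix increases. In particular, the cost does not increase.

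Elias's gamma code \cite{El} represents an integer $q$ in a prefix-free way with at most $1+2\log(2|q|+1)$ bits. Since $\ee q^2\le\rho+1$, Jensen's inequality bounds the expected length by $1+\log(8\rho+10)$. This is at most $4\log(1+\rho)$ for $\rho\ge2$. The number of integers sent on each edge at each time is fixed, so their concatenation is prefix-free as well.
\end{proof}

The next lemma splits the cost according to where noise enters and where cost is paid.

\begin{lem}[factorization]\label{lem:factor}
Each noise matrix can be replaced by a matrix $FF^\tp$, and each cost matrix by a matrix $Z^\tp Z$, without changing the cost or the message variances of any linear protocol. The factors conform to $G$, and they and their inverses have spectral norm at most $\kappa$. Their $(\cD_e,\cA_e)$ submatrices have rank at most $r_e$.
\end{lem}
\begin{proof} See Appendix~\ref{app:factor}. \end{proof}

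We design linear protocols for the factored problem and apply Lemma~\ref{lem:round} in the original one. Stack all times and put $p=(x,u)$. The factored problem reads
\begin{equation}\label{eq:lifted}
(x,y)=\Gamma p+F\omega,\qquad z=Zp,\qquad J=\ee|z|^2,
\end{equation}
where $\omega=(\omega^1,\dots,\omega^n)$ is standard normal. The matrices $\Gamma,F,Z$ conform to $G$ and have spectral norm at most $\kappa$. Their $(\cD_e,\cA_e)$ submatrices have rank at most $2r_eT$. We append to $\omega^a$ the noises of the streams generated at $a$, and give $F$ zero columns for them.

A linear protocol gives $z=\Phi\omega$, where $\Phi$ conforms to $G$ and $J=\|\Phi\|^2$. Let $\Pi$ be the closed-loop map to $p$ from a disturbance added to the first equation of \eqref{eq:lifted}. The bounds on the inverse factors give the first three inequalities in
\begin{equation}\label{eq:apriori}
\ee|p|^2\le\kappa^2J,\qquad \|Z\Pi\|^2\le\kappa^2J,\qquad \|\Pi\|^2\le\kappa^4J,\qquad T\le\kappa^2J .
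\end{equation}
The last holds because, in the original problem, each $x_t$ contains fresh noise with covariance at least $I/\kappa$ and carries a weight of at least $I/\kappa$.

\subsection{The single-link problem}

\begin{lem}\label{lem:link}
Let $\xi$ and $d=(d_0,\dots,d_{T-1})$ be jointly Gaussian with zero mean and $\MI(\xi;d)<\infty$. Let $0<\eta\le1$. There is a stream generated from $d$, of load at most $12\,\MI(\xi;d)/\eta$, such that for any matrix $Y$ and any injective matrix $M$,
\begin{equation}\label{eq:track}
\min_{q'}\ee|Y\xi+Mq'|^2\le(1+\eta)\min_q\ee|Y\xi+Mq|^2 .
\end{equation}
Here $q_t$ ranges over linear functions of $d_{0:t}$, and $q'_t$ over linear functions of the messages sent up to time $t$.
\end{lem}
\begin{proof}
At time $t$, let $\mathcal M$ denote the messages sent so far. Suppose some scalar linear function $\theta$ of $\xi$ satisfies
\[
\var(\theta\mid\mathcal M)>(1+\eta)\sigma^2,\qquad\text{where }\sigma^2=\var(\theta\mid d_{0:t}).
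\]
Since $\MI(\xi;d)$ is finite, $\sigma>0$. Put $\Delta^2=\eta\sigma^2/2$ and send $\mu+\omega$, where
\[
\mu=\bigl(\ee(\theta\mid d_{0:t})-\ee(\theta\mid\mathcal M)\bigr)/\Delta .
\]
Repeat until no such $\theta$ remains, and then move to time $t+1$.

Let $\rho=\var\mu$. The error $\theta-\ee(\theta\mid d_{0:t})$ is independent of $d_{0:t}$ and of the message noises. Hence $\var(\theta\mid\mathcal M)=\sigma^2+\rho\Delta^2$, which shows that $\rho>2$. After the message, the conditional variance is $\sigma^2+\Delta^2\rho/(1+\rho)$. Therefore
\[
\MI(\xi;\mu+\omega\mid\mathcal M)
\ge\frac12\log\frac{1+\rho\eta/2}{1+\eta/2}
\ge\frac12\log\Bigl(1+\frac{\rho\eta}6\Bigr)
\ge\frac\eta{12}\log(1+\rho).
\]
By the chain rule and data processing, the left sides sum to at most $\MI(\xi;d)$. So the procedure terminates and the load is as claimed. If $\mathcal M_t$ denotes the messages sent up to time $t$, the stopping rule gives
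\begin{equation}\label{eq:loewner}
\cov(\xi\mid\mathcal M_t)\le(1+\eta)\cov(\xi\mid d_{0:t})
\end{equation}
in the semidefinite order.

Order the coordinates of $q$ by time, and write $M^\tp M=\Theta^\tp\Theta$ with $\Theta$ lower triangular and invertible. Completing the square gives
\[
|Y\xi+Mq|^2=|Y'\xi|^2+\sum_t|(\Theta q)_t+Y_t\xi|^2
\]
for matrices $Y',Y_t$ that depend only on $Y$ and $M$. The sequence $\Theta q$ is adapted to a given increasing family of observations if and only if $q$ is. So the minimum over $q$ equals
\[
\ee|Y'\xi|^2+\sum_t\tr\bigl(Y_t\cov(\xi\mid d_{0:t})Y_t^\tp\bigr).
\]
The same formula holds for $q'$ with $\mathcal M_t$ in place of $d_{0:t}$. Now \eqref{eq:track} follows from \eqref{eq:loewner}.
\end{proof}

\section{Proof of the achievability result}\label{sec:proof}

\subsection{Replacing one edge}

\begin{lem}\label{lem:step}
Consider an $\cF$-protocol with response $\Phi$ and cost $J\le2\kappa T$. Let $e\notin\cF$ have all its upstream edges in $\cF$, and drop the subscript $e$ from $\cA_e,\cD_e,\cU_e,\cO_e$. Let $\bar r=\max(r_e,r_{e^*})$, or $\bar r=r_e$ if $e^*$ is undefined.

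For any $0<\eta\le1\le\Lambda$, there is an $(\cF\cup\{e\})$-protocol whose response $\Phi'$ agrees with $\Phi$ outside $\cD\times\cA$ and satisfies
\begin{equation}\label{eq:step}
\|\Phi'_{\cD\cU}\|^2+\Lambda\|\Phi'_{\cD\cO}-\Phi_{\cD\cO}\|^2
\le(1+\eta)\bigl(\|\Phi_{\cD\cU}\|^2+J/\Lambda\bigr).
\end{equation}
The existing streams are unchanged, and the new stream has load $O(\bar rT\eta^{-1}\log(\kappa\Lambda))$.
\end{lem}

\begin{proof}
Let $e=(a,b)$ and $k=6\bar rT$. We will change only the way in which the controls in $\cD$ use the data of $a$. This affects no node outside $\cD$ and no response to noise outside $\cA$. No existing stream is generated in $\cD$, since $e\notin\cF$. By superposition, we may set the noises outside $\cA$ to zero.

\medskip\noindent\emph{The downstream system.} By (P), all ancestors of nodes in $\cD$ that lie outside $\cA\cup\cD$ are now at rest, and the only nonzero data entering $\cD$ arrive on $e$. The remaining influence of $\cA$ on $\cD$ is through
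\[
s=\bigl(\Gamma_{\cD\cA}p^\cA+F_{\cD\cA}\omega^\cA,\;\; Z_{\cD\cA}p^\cA\bigr).
\]
This vector lies in the subspace $V_{\rm out}=\operatorname{range}[\Gamma_{\cD\cA}\ F_{\cD\cA}]\times\operatorname{range}Z_{\cD\cA}$, of dimension at most $k$.

Write $u^\cD=K_0y^\cD+q$, where $q=Kd^a$ and $K$ is causal. Holding $K_0$ fixed and treating $q$ as an input, we have
\begin{equation}\label{eq:down}
z^\cD=Xs+Mq,\qquad X=\bigl[\,(Z\Pi)_{\cD\cD}\ \ I\,\bigr].
\end{equation}
The matrix $M$ is injective. Indeed, if $s=0$ and $z^\cD=0$, then $p^\cD=0$, so $y^\cD=0$ and $q=0$.

\medskip\noindent\emph{The block.} Apply (P) to $e^*$. Every node of $\cU$ with an ancestor in $\cO$ lies in $\cD_{e^*}$, and $e^*$ is the only edge from $\cO$ to $\cU$. Thus $\cO$ influences $\cU$ only through the streams $m^\cO$ carried by $e^*$ and the disturbance
\[
g=\Gamma_{\cU\cO}p^\cO+F_{\cU\cO}\omega^\cO .
\]
This disturbance lies in a subspace $V_{\rm in}$ of dimension at most $k$. If $\cO$ is empty, we take $V_{\rm in}=\{0\}$ and omit $m^\cO$. By linearity,
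\[
d^a=N_0\omega^\cU+N_1g+N_2m^\cO,
\]
where $N_2$ is causal. Node $a$ receives $m^\cO$, so it can compute
\[
d^\circ=d^a-N_2m^\cO=N_0\omega^\cU+N_1g .
\]
Edge $e$ will forward $m^\cO$, so the nodes of $\cD$ can keep the term $KN_2m^\cO$ of $q$. It remains to replace the term $Kd^\circ$.

Let $H_0$ be the response of $s$ to $\omega^\cU$, and let $H_1$ be its response to a disturbance added in $\cU$. By \eqref{eq:down},
\begin{equation}\label{eq:ident}
\Phi_{\cD\cU}=XH_0+MKN_0,\qquad (Z\Pi)_{\cD\cU}=XH_1+MKN_1 .
\end{equation}

\medskip\noindent\emph{An auxiliary problem.} Let $\omega^\cU,\hat g,\nu_1,\nu_2$ be independent zero-mean Gaussian vectors, with $\omega^\cU$ standard and $\cov\hat g=\Lambda\cov g$. Let $\nu_1$ and $\nu_2$ be white on $V_{\rm in}$ and $V_{\rm out}$, with variance $\alpha=1/(8\kappa^3\Lambda)$. Define
\begin{gather*}
\hat d=N_0\omega^\cU+N_1(\hat g+\nu_1),\qquad
\hat s=H_0\omega^\cU+H_1\nu_1+\nu_2,\qquad \xi=(\hat g,\hat s),\\
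\zeta(q)=X\hat s-MKN_1\hat g+Mq .
\end{gather*}
For $q=K\hat d$, the terms in $\hat g$ cancel, and \eqref{eq:ident} gives
\[
\zeta(K\hat d)=\Phi_{\cD\cU}\omega^\cU+(Z\Pi)_{\cD\cU}\nu_1+X\nu_2 .
\]
By \eqref{eq:apriori} and $k\le6\kappa T\le6\kappa^3J$,
\begin{equation}\label{eq:old}
\ee|\zeta(K\hat d)|^2\le\|\Phi_{\cD\cU}\|^2+\alpha(2\kappa^2J+k)\le\|\Phi_{\cD\cU}\|^2+J/\Lambda .
\end{equation}

Next we bound $\MI(\xi;\hat d)$. It is zero if $k=0$, so assume $k\ge6T$, whence $J\le\kappa k/3$. Since $\hat d$ is a function of $(\omega^\cU,\hat g+\nu_1)$, the chain rule gives
\[
\MI(\xi;\hat d)\le\MI(\hat g;\hat g+\nu_1)+\MI(\hat s;\omega^\cU,\nu_1).
\]
By \eqref{eq:apriori}, both $\ee|g|^2$ and $\ee|s|^2$ are at most $3\kappa^4J+2\kappa^2k\le2\kappa^5k$. Also $\ee|H_0\omega^\cU|^2\le\ee|s|^2$, and $\ee|H_1\nu_1|^2\le2\alpha\kappa^6J\le\kappa^4k$. So each of the two terms is the information across an additive noise channel with input power at most $3\kappa^5\Lambda k$. By \eqref{eq:cap},
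\begin{equation}\label{eq:info}
\MI(\xi;\hat d)\le k\log(1+24\kappa^8\Lambda^2)\le13k\log(\kappa\Lambda).
\end{equation}

\medskip\noindent\emph{The new protocol.} Apply Lemma~\ref{lem:link} to $\xi$, $\hat d$ and $\zeta$. It gives a stream, with noises $\omega^e$, and a causal linear function $q'=K'\hat d+K''\omega^e$ of that stream such that
\begin{equation}\label{eq:new}
\ee|\zeta(q')|^2\le(1+\eta)\,\ee|\zeta(K\hat d)|^2 .
\end{equation}
In the actual system, let node $a$ generate a stream from $d^\circ$ with the same coefficients. Let the nodes of $\cD$ replace $Kd^\circ$ by the same function of this stream, namely $K'd^\circ+K''\omega^e$. Since $\cov d^\circ\le\cov\hat d$, the message variances are no larger than in the auxiliary problem. The load bound thus follows from \eqref{eq:info}.

By \eqref{eq:down}, the new response satisfies
\[
\Phi'_{\cD\cU}=\bigl[\,XH_0+MK'N_0\ \ \ MK''\,\bigr],\qquad
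(\Phi'_{\cD\cO}-\Phi_{\cD\cO})\,\omega^\cO=M(K'-K)N_1g .
\]
On the other hand,
\[
\zeta(q')=\Phi'_{\cD\cU}\begin{bmatrix}\omega^\cU\\\omega^e\end{bmatrix}+M(K'-K)N_1\hat g+(\text{a linear function of }\nu_1,\nu_2).
\]
The three terms are independent, so $\ee|\zeta(q')|^2$ is at least the left side of \eqref{eq:step}. Combining this with \eqref{eq:old} and \eqref{eq:new} completes the proof.
\end{proof}

\subsection{Induction over the edges: proof of Theorem~\ref{thm:upper}}

Fix a schedule with $\bar\lambda$ levels, and put
\[
\eta=\frac{\varepsilon}{4\bar\lambda},\qquad \Lambda=\Bigl(\frac{40n^2}{\varepsilon}\Bigr)^2 .
\]
Start from the optimal $\emptyset$-protocol. Apply Lemma~\ref{lem:step} to each edge in turn, in any order that extends $\prec$.

For each pair of nodes $(i,j)$, let $\ell_{ij}$ be the largest label of a processed edge $f$ with $(i,j)\in\cD_f\times\cU_f$. Put $\ell_{ij}=0$ if there is no such edge. We track the potential
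\[
\Psi=\sum_{i,j}(1+\eta)^{\bar\lambda-\ell_{ij}}\|\Phi_{ij}\|^2 .
\]
All weights lie in $[1,2]$, so $J\le\Psi$. Initially $\Psi=(1+\eta)^{\bar\lambda}J^\star$.

Consider the step at $e$, and let $(i,j)\in\cD_e\times\cU_e$. Suppose a processed edge $f$ has $(i,j)\in\cD_f\times\cU_f$. Then $e$ and $f$ both lie on the unique path from $j$ to $i$, and $f\prec e$ by the order of processing. The tail of $f$ is a descendant of $j\notin\cO_e$, so it is not in $\cO_e$. Hence $f\preceq e^*$ is impossible, and property (ii) of a schedule gives $\lambda(f)<\lambda(e)$.

It follows that the weights on $\cD_e\times\cU_e$ all become $\gamma=(1+\eta)^{\bar\lambda-\lambda(e)}$, and were all at least $(1+\eta)\gamma$ before the step. No other weight changes. By \eqref{eq:step}, the contribution of $\cD_e\times\cU_e$ to $\Psi$ grows by at most $2J/\Lambda$. The same inequality bounds the squared norm of the change on $\cD_e\times\cO_e$ by $4J/\Lambda$. The triangle inequality for the weighted norm now gives
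\[
\sqrt{\Psi'}\le\sqrt{\Psi+2J/\Lambda}+\sqrt{8J/\Lambda}\le\bigl(1+5/\sqrt\Lambda\bigr)\sqrt\Psi .
\]
There are at most $n^2$ edges. So at every stage,
\[
J\le\Psi\le\exp\bigl(\eta\bar\lambda+10n^2/\sqrt\Lambda\bigr)J^\star=\exp(\varepsilon/2)\,J^\star\le(1+\varepsilon)J^\star .
\]
This also verifies, inductively, the hypothesis $J\le2\kappa T$ of Lemma~\ref{lem:step}.

We end with an $\cE$-protocol. Since $n\le\kappa$, each stream has load $O(\bar\lambda\bar rT\varepsilon^{-1}\log(\kappa/\varepsilon))$. Apply Lemma~\ref{lem:round}. For the first schedule of Lemma~\ref{lem:schedule}, each edge carries one stream, with $\bar r=r_e$ and $\bar\lambda\le h$. This proves (a). For the second, each edge carries at most $\bar\lambda=O(\log n)$ streams, with $\bar r\le r$. This proves (b). \qed

\section{Proof of the converse results}\label{sec:converse}

\subsection{Adding Gaussian vectors along a chain}

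\begin{lem}\label{lem:sum}
Let $\zeta_1,\dots,\zeta_h$ be independent, and let $\iota^j\sim\mathcal N(0,I_k)$ be a function of $\zeta_j$. Let $M_0$ be constant, and let $M_j$ be a discrete function of $(M_{j-1},\zeta_j)$. Put $s_j=\iota^1+\dots+\iota^j$. If
\[
\ee|s_h-\ee(s_h\mid M_h)|^2\le hk/100,
\]
then $\Ent(M_i)\ge\frac k{12}\log(h+1)$ for some $i$.
\end{lem}
\begin{proof}
We may assume that all the entropies are finite. Put $\hat s_j=\ee(s_j\mid M_j)$ and $D_j=\ee|s_j-\hat s_j|^2$, with $s_0=0$. The error $s_j-\hat s_j$ is orthogonal to every square-integrable function of $(M_j,\zeta_{j+1},\dots,\zeta_h)$. So for $j<i$,
\begin{equation}\label{eq:accum}
\ee|(s_i-s_j)-(\hat s_i-\hat s_j)|^2=D_i-D_j .
\end{equation}
Choose $i\in\{0,\dots,h\}$ to minimize $D_i-ik/50$. Comparison with the index $h$ shows that $i\ge h/2$. Also $D_i-D_j\le(i-j)k/50$ for all $j<i$.

Let $\ell\le i$ be a power of four, including $\ell=1$. Put $j=i-\ell$ and $j'=i-\lfloor\ell/4\rfloor$. The vector $s_{j'}-s_j$ is independent of $M_j$, and its coordinates have variance at least $3\ell/4$. By \eqref{eq:accum}, $\hat s_i-\hat s_j$ estimates it with mean squared error at most
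\[
k\ell\bigl(\sqrt{1/50}+1/2\bigr)^2\le0.55\cdot\tfrac34k\ell .
\]
So \eqref{eq:rd} gives $\MI(M_i;s_{j'}-s_j\mid M_j)\ge k/3$. Given $M_{j'}$, the variable $M_i$ is independent of $(M_j,s_{j'}-s_j)$. Hence
\[
\MI(M_i;M_{j'})-\MI(M_i;M_j)=\MI(M_i;M_{j'}\mid M_j)\ge k/3 .
\]
The left sides telescope over $\ell=1,4,16,\dots$, starting from $\MI(M_i;M_i)=\Ent(M_i)$. There are $1+\lfloor\log_4i\rfloor\ge\frac14\log(h+1)$ terms.
\end{proof}

\subsection{Chains: proof of Theorem~\ref{thm:lower}}

We build a system in which each sample of a scalar signal is measured $L$ times with increasing accuracy, and each refinement is worth about the same amount. Put $\varepsilon_0=10^{-4}$ and
\[
\delta=10^4\varepsilon,\qquad \pi_l=(1+\delta)^l,\qquad L=\max\{l:\pi_l\le\kappa^{1/4}\}.
\]
For large $c_0$, the number $L$ has exact order $\varepsilon^{-1}\log\kappa$.

\medskip\noindent\emph{A singular problem.} The nodes $1,\dots,h$ are sources, and $b=h+1$ is the last node. Every state is a shift register of length $L$, initially zero, so that $x^j_{t+1}(l+1)=x^j_t(l)$. The first entries and the measurements are
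\begin{align*}
x^j_{t+1}(1)&=w^j_t,& y^j_t(l)&=x^j_t(l)+v^j_t(l)\qquad(j\le h),\\
x^b_{t+1}(1)&=h^{-1/2}\textstyle\sum_{j\le h}x^j_t(1),& y^b_t&=0 .
\end{align*}
The noises are independent, with $\var w^j_t=1$ and $\var v^j_t(l)=1/(\pi_l-\pi_{l-1})$. The controls do not affect the states. The stage cost is $\sum_{l=1}^L\pi_l\,(x^b_t(l)-u^b_t(l))^2$. We place $r$ independent copies of this system on the same chain, so that all coupling ranks equal $r$. Put $N=rLT$.

Consider one copy. For $\tau\ge1$, let $\theta^j_\tau=x^j_\tau(1)$ and $\theta_\tau=h^{-1/2}\sum_j\theta^j_\tau$. Then $x^b_{\tau+l}(l)=\theta_\tau$. Before time $\tau+l$, each $\theta^j_\tau$ has been measured by the sensors $1,\dots,l$ of its node. Let $\hat\theta_{\tau,l}$ be the conditional mean of $\theta_\tau$ given these measurements. Its error variance is $1/\pi_l$. The optimal cost $J_0$ therefore receives one unit for each copy and each pair $(\tau,l)$ with $\tau+l<T$, so $J_0\le N$. Since $1/\pi_{l-1}-1/\pi_l=\delta/\pi_l$, we have
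\begin{equation}\label{eq:innov}
\hat\theta_{\tau,l}-\hat\theta_{\tau,l-1}=\sqrt{\frac{\delta}{h\pi_l}}\;\sum_{j\le h}\iota^j_{\tau,l},\qquad \hat\theta_{\tau,0}=0 .
\end{equation}
Here the $\iota^j_{\tau,l}$ are independent standard normal innovations, and $\iota^j_{\tau,l}$ is determined by the measurements of node $j$.

\medskip\noindent\emph{Regularization.} Add $\beta I$ to every noise and cost matrix, where $\beta=c_1\varepsilon^2/(hL\pi_L)$ and $c_1$ is a small absolute constant. Each state or measurement coordinate is then its value in the singular problem plus an independent perturbation of variance $O(L\beta)$.

For each source, the estimator $\hat\theta_{\tau,l}$ uses nonnegative sensor weights that sum to at most $h^{-1/2}$. Applying the same estimator to the perturbed measurements shows that
\[
J^\star\le J_0+O(\beta L\pi_L+\beta h)N\le J_0+\varepsilon^2N .
\]
Similarly, the perturbation of $x^b$, weighted by the $\pi_l$, has total second moment at most $\varepsilon^2N$.

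A3 holds if $c_0$ is large. Indeed, $L=O(\kappa^{1/4}/\varepsilon)$, so $1/\beta=O(h\kappa^{1/2}\varepsilon^{-3})$. The dynamics matrices have norm $O(1)$, the eigenvalues of the noise and cost matrices are $O(1/\delta+\pi_L)$, and $J^\star/T\le2rL$. All these quantities, as well as $h+1$ and $r$, are at most $\kappa$.

\medskip\noindent\emph{The rate.} Take a digital protocol with $J\le(1+\varepsilon)J^\star$. Evaluate its controls against the unperturbed state, using the singular cost. By the triangle inequality, the result is at most
\[
\Bigl(\sqrt{(1+\varepsilon)(J_0+\varepsilon^2N)}+\varepsilon\sqrt N\Bigr)^2\le J_0+8\varepsilon N .
\]
The error $\theta_\tau-\hat\theta_{\tau,l}$ is independent of everything on which $u^b_{\tau+l}$ depends. Summing over copies and pairs $(\tau,l)$, we get
\begin{equation}\label{eq:excess}
\sum\pi_l\,\ee\bigl(u^b_{\tau+l}(l)-\hat\theta_{\tau,l}\bigr)^2\le8\varepsilon N .
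\end{equation}
Let $\iota^j$ collect the innovations of node $j$ over all copies, all $l$, and $1\le\tau\le T-L-1$. Its dimension is $k=rL(T-L-1)$, which is at least $N/2$ when $T\ge2L+2$.

Substitute $u^b_{\tau+l}(l)$ for $\hat\theta_{\tau,l}$, $l\ge1$, in \eqref{eq:innov}. This gives an estimate of $\sum_j\iota^j$. By \eqref{eq:excess} and $\pi_l\le2\pi_{l-1}$, its mean squared error is at most
\[
\frac{6h}\delta\cdot8\varepsilon N\le\frac{hk}{100}.
\]
Let $M_j$ be the transcript of the edge $(j,j+1)$, and let $\zeta_j$ consist of the noises and coins of node $j$. Our estimate depends only on $M_h$ and on randomness at $b$ that is independent of $\zeta_1,\dots,\zeta_h$. So the conditional mean given $M_h$ is at least as accurate. Lemma~\ref{lem:sum} now gives an edge with
\[
\Rate_e\ge\frac{k}{12T}\log(h+1)\ge\frac{rL}{24}\log(h+1).
\]
This proves the theorem. \qed

\subsection{Diamonds: proof of Theorem~\ref{thm:diamond}}

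For (a), take two distinct paths with the same endpoints, and let $o$ be their first node. Follow them backward until they separate. This gives a node $b$ with distinct parents $a$ and $c$, both descendants of $o$. Since $G$ is transitively reduced, neither parent is an ancestor of the other, and $e=(a,b)$ is the only path from $a$ to $b$. In particular, $o,a,b,c$ are distinct.

Give these four nodes states in $\mathbb R^m$, initially zero, with
\[
x^o_{t+1}=w_t\sim\mathcal N(0,I),\qquad x^a_{t+1}=x^c_{t+1}=x^o_t,\qquad x^b_{t+1}=x^c_t,\qquad y^a_t=x^a_t .
\]
The stage cost is $|x^b_t-u^b_t|^2$. All other signals are scalar, and all other coefficients are zero. Finally, add $\beta I$ to the noise and cost matrices, where $\beta=c_2/m$. These matrices are block-diagonal, so A2 holds. Since $c\notin\cA_e$, we have $r_e=0$.

The strategy $u^b_t=y^a_{t-1}$, with all other controls zero, costs $O(\beta(m+n)T)$. For a small absolute constant $c_2$, this gives $J^\star\le T/8$, and A3 holds with $\kappa=O(m)$.

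The vector $\xi=(x^b_3,\dots,x^b_{T-1})$ has $k=m(T-3)\ge mT/2$ independent Gaussian coordinates of variance $1+3\beta$. A protocol with $J\le mJ^\star$ estimates $\xi$ with mean squared error at most $k/4$. By \eqref{eq:rd}, $\MI(\xi;u^b)\ge k$.

Let $\zeta$ consist of the measurements and coins of all nodes other than $a$. It is independent of $\xi$. The control $u^b$ is a function of $\zeta$ and the transcript $M_e$ of $e$. Therefore
\[
mT/2\le\MI(\xi;M_e\mid\zeta)\le\Ent(M_e)\le T\Rate_e .
\]

For (b), split each of $o,a,b,c$ into $m$ scalar nodes, and add two relay nodes $i$ and $j$. For each $l\le m$, take the edges along the two paths
\[
(o_l,c_l,b_l)\qquad\text{and}\qquad(o_l,a_l,i,j,b_l).
\]
Use the same dynamics and cost, coordinate by coordinate. The edges $(o_l,a_l)$, $(o_l,c_l)$ and $(c_l,b_l)$ have coupling rank one, and the others have rank zero. Every path from a sensor $a_l$ to a node $b_{l'}$ uses $e=(i,j)$. The argument above applies, with $\zeta$ consisting of the measurements and coins of all nodes other than the $a_l$. \qed

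\section{Concluding remarks}\label{sec:conc}

The multitree condition was introduced in \cite{NL} to summarize a controller's past. We have shown that it also determines when the data from a controller's ancestors can be summarized, at a rate set by the coupling across each edge. Three limitations remain.
\begin{enumerate}
\item \emph{Depth.} On a chain, the factor multiplying $r\varepsilon^{-1}\log\kappa$ lies between orders $\log n$ and $(\log n)^2$ in the range of Theorem~\ref{thm:lower}. We have not closed this gap.
\item \emph{Link model.} Our rates are expected values averaged over the horizon, and words may cross several edges within one step. We make no claim about peak rates or links with delay.
\item \emph{Design.} The protocols are time-varying and are designed offline from the full model. We have not bounded their memory.
\end{enumerate}

\appendix

\section{Proof of Lemma~\ref{lem:schedule}}\label{app:schedule}

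For the first schedule, label $(a,b)$ by one plus the length of the longest path ending at $a$. Labels then increase along every path, so no pointers are needed.

For the second, let $n_v=|v^\uparrow|$. For each node $v$ that is not a root, choose a parent $p(v)$ with the most ancestors. Call the edge $(p(v),v)$ \emph{heavy} and the other edges into $v$ \emph{light}. Let $\mathcal I_v$ be the set of integers in $(n_{p(v)}^2,n_v^2]$, with $\mathcal I_v=\{1\}$ for a root. Put
\[
\ell(v)=\max\{l:\mathcal I_v\text{ contains a multiple of }2^l\},\qquad
\mu(v)=\lfloor\log n_v^2\rfloor .
\]
Then $\ell(v)\le\mu(v)$, and $\mu$ is nondecreasing along paths. Give the edge $(a,b)$ the label $2\ell(a)+1$ if it is heavy, and $2\mu(a)+2$ if it is light. All labels are at most $4\log n+2$.

Let $(c,v)$ be light. In a multitree, distinct parents of $v$ have disjoint sets of ancestors. So $n_v\ge n_{p(v)}+n_c$, and $\mathcal I_v$ contains at least $3n_c^2\ge2^{\mu(c)+1}$ consecutive integers. Hence $\ell(v)\ge\mu(c)+1$, and
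\begin{equation}\label{eq:light}
\lambda(f)\le2\mu(c)+2\le2\ell(v)\qquad\text{for every }f\preceq(c,v).
\end{equation}

Suppose $e=(a,b)$ is light. Heavy edges upstream of $e$ have labels at most $2\mu(a)+1$. By \eqref{eq:light}, light edges upstream of $e$ have labels at most $2\mu(a)$. So $e$ needs no pointer.

Suppose $e=(a,b)$ is heavy. Put $v_0=a$ and $v_{i+1}=p(v_i)$, continuing until a root is reached. Let $m\ge1$ be the first index with $\ell(v_m)\ge\ell(a)$, and set $e^*=(v_m,v_{m-1})$. If there is no such index, leave $e^*$ undefined and let $i$ range over the whole sequence in the last paragraph of this case.

We claim that $\ell(v_m)>\ell(a)$. Otherwise, the interval $\mathcal I_{v_m}\cup\dots\cup\mathcal I_{v_0}$ would contain two multiples of $2^{\ell(a)}$ and no multiple of $2^{\ell(a)+1}$, which is impossible. This proves (i).

Now let $f\prec e$ be neither equal to nor upstream of $e^*$. One possibility is that $f=(v_i,v_{i-1})$ with $1\le i<m$, and then $\lambda(f)<\lambda(e)$ by the choice of $m$. The other is that $f$ is equal to or upstream of a light edge into some $v_i$ with $0\le i<m$. Then \eqref{eq:light} gives $\lambda(f)\le2\ell(v_i)<\lambda(e)$. This proves (ii).

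Finally, consider any schedule. Labels increase strictly along $e,e^*,e^{**},\dots$, so $|\cS(e)|\le\bar\lambda$. If $e^*\prec f\prec e$, then $\lambda(f)<\lambda(e)<\lambda(e^*)$. Applying (ii) to $f$ gives $e^*\preceq f^*\prec f$. Let $c$ be the last edge of the path that starts with $e^*$ and ends at the tail of $e$. Following pointers from $c$ must then lead to $e^*$. \qed

\section{Proof of Lemma~\ref{lem:factor}}\label{app:factor}

Let $W$ be a noise matrix and let $w\sim\mathcal N(0,W)$. Let $\omega^i$ be the residual of $w^i$ after regression on $w^{i^\uparrow\setminus\{i\}}$, normalized to have identity covariance. Then $\omega=F^{-1}w$, where $F$ and $F^{-1}$ conform to $G$.

Suppose $i\ne j$ have a common descendant. If one is an ancestor of the other, then $\omega^i$ and $\omega^j$ are uncorrelated by construction. Otherwise they have no common ancestor by A1, so $w^{i^\uparrow}$ and $w^{j^\uparrow}$ are uncorrelated by A2. Thus $\omega^{v^\uparrow}$ has identity covariance for every node $v$. It follows that
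\begin{equation}\label{eq:agree}
(FF^\tp)_{ij}=W_{ij}\qquad\text{whenever $i$ and $j$ have a common descendant.}
\end{equation}
Each block row of $F$ has spectral norm at most $\sqrt\kappa$, by \eqref{eq:agree} with $i=j$. The same holds for $F^{-1}$, because $\cov\omega^i=I$ and $W\ge I/\kappa$. So both matrices have spectral norm at most $\sqrt{n\kappa}\le\kappa$.

For an edge $e$, \eqref{eq:agree} gives $W_{\cD_e\cA_e}=F_{\cD_e\cA_e}F_{\cA_e\cA_e}^\tp$. The last factor is invertible, so $F_{\cD_e\cA_e}$ has rank at most $r_e$.

For a cost matrix $Q$, apply the same construction on the reversed graph and transpose the factor. This gives $Z$, with $(Z^\tp Z)_{ij}=Q_{ij}$ whenever $i$ and $j$ have a common ancestor.

The cost of a linear protocol is a sum of terms of the form
\[
\tr\bigl(Q_{ii'}\,P_{i'j'}\,W_{j'j}\,P_{ij}^\tp\bigr),\qquad j\to i,\quad j'\to i' .
\]
Here $P$ is a closed-loop response that does not depend on the noise or cost matrices. For message noises, $W$ is an identity matrix. Both before and after the replacement, such a term vanishes unless $j,j'$ have a common ancestor and $i,i'$ have a common descendant. In that case $j,j'$ also have a common descendant and $i,i'$ also have a common ancestor, so the term is unchanged.

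A message generated at $a$ depends only on noises in $a^\uparrow$. Its variance is therefore unchanged by \eqref{eq:agree}. \qed

\end{document}
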